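# Critical smoothness in partial least squares regression with several responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial least squares (PLS) regression with several responses is commonly computed by the NIPALS algorithm. We determine the smoothness it needs to recover the slope of a functional linear model. Let the covariance operator $S$ be injective, with eigenvalues $O(j^{-\alpha})$, $\alpha>0$, and let the slope lie in the range of $S^\nu$. The population NIPALS slopes converge in norm to the true slope in all such models, for every finite number of responses, if and only if $\nu\ge 1/(2\alpha+4)$. Below this value their norms can tend to infinity. For i.i.d. data with finite second moments and errors uncorrelated with the predictor, the critical value is $1/6$. From this value on, a suitable number of components gives a consistent estimator. Below it, there are distributions for which no choice does. If the directions maximise the signal-to-noise ratio instead of the covariance, the population slopes shrink and converge without any smoothness.

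*Key words:* Partial least squares, NIPALS, functional regression, shrinkage, signal-to-noise ratio, consistency.

*MSC:* 62J07, 62R10, 65J20.

## 1 Introduction

PLS regression is used when the explanatory variables are numerous and strongly correlated, the extreme case being a predictor that is a curve. With one response, its regularising effect is well understood. De Jong (1995) and Goutis (1996) proved that it shrinks the least squares estimator. Druilhet and Mom (2008) explained why: it shrinks along each of the orthogonal directions that maximise the signal-to-noise ratio (SNR). As a conjugate gradient method, it also converges to the true slope on exact data, however rough that slope is (Nemirovskii, 1986; Hanke, 1995). Statistical guarantees for PLS or close variants were given by Blanchard and Krämer (2010), Delaigle and Hall (2012), Babii et al. (2024) and Hucker and Reiß (2024).

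With several responses, the classical algorithm is NIPALS, also called PLS2 (Höskuldsson, 1988). It is no longer a conjugate gradient method. Preda and Saporta (2005) extended it to functional predictors and showed that its fitted values converge, and it is used to estimate slope functions (Beyaztas and Shang, 2019). Convergence of fitted values does not imply convergence of slopes, and the slope theory of Zhou (2020) concerns a different algorithm. To our knowledge, it was not known whether NIPALS recovers the slope, even from exact covariances.

In this paper, we show that it need not, even with two responses. We find the exact smoothness that guarantees recovery for every finite number of responses (Theorem 5), and we deduce the corresponding threshold for sample estimators (Theorem 7). We also locate the cause. The covariance and SNR criteria agree for one response but not for several, and the SNR criterion always preserves shrinkage and convergence of the population slopes (Proposition 2).

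## 2 Shrinkage structure with several responses

Let $x$ take values in a real separable Hilbert space $\mathcal H$, and $y$ in $\mathbb R^m$. Both are centred and have finite second moments. We consider the model
$$y=B'x+\varepsilon,\qquad \mathbb E(x\varepsilon')=0, \tag{1}$$
where $B:\mathbb R^m\to\mathcal H$ is linear and a prime denotes the adjoint. Put $S=\mathbb E(xx')$ and $s=\mathbb E(xy')=SB$.

We assume throughout that $S$ is injective, so that $B$ is identified. Except in Section 3.3, $S$ may be any compact, positive, injective operator. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. We say that $B$ has *smoothness* $\nu\ge0$ if its columns belong to the range of $S^\nu$. Vector and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Symmetric matrices are compared in the Loewner order.

### 2.1 Regression on components

Start from $B_0=0$ and write $G_q=s-SB_q$. At step $q$, select a unit vector $c_q\in\mathbb R^m$ with $G_{q-1}c_q\ne0$, and put
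$$\sigma_q=\|G_{q-1}c_q\|,\qquad w_q=\frac{G_{q-1}c_q}{\sigma_q},\qquad B_q=W_q(W_q'SW_q)^{-1}W_q's, \tag{2}$$
where $W_q=(w_1,\dots,w_q)$. Thus $B_q$ minimises
$$L(V)=\operatorname{tr}(V'SV)-2\operatorname{tr}(V's)$$
among slopes whose columns lie in the range of $W_q$. Since $W_q'G_q=0$, the $w_q$ are orthonormal. If $G_q=0$, the algorithm stops and we put $B_u=B_q$ for $u>q$.

NIPALS takes for $c_q$ a leading right singular vector of $G_{q-1}$. This agrees with the usual description by deflation, because $G_q$ is the cross-covariance of the deflated variables.

Put $E_q=B-B_q$ and $M_q=E_q'SE_q$. The $B_q$ are nested $S$-orthogonal projections of $B$. Hence $M_q$ is nonincreasing and $E_q'SE_u=M_{\max(q,u)}$. The next identity is a matrix form of Lemma 4 of Druilhet and Mom (2008).

**Lemma 1** *For any selection of the $c_q$,*
$$w_q'E_u=c_q'M_{\max(q-1,u)}/\sigma_q. \tag{3}$$
*In particular, $w_q'B=c_q'M_{q-1}/\sigma_q$.*

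PROOF. Substitute $w_q=SE_{q-1}c_q/\sigma_q$. ∎

Define $T_u=(I-W_uW_u')B$ and $Y_u=\sum_{q\le u}c_qw_q'/\sigma_q$. Lemma 1 and $W_u'G_u=0$ give
$$E_u=Y_u'M_u+T_u,\qquad M_u=T_u'G_u,\qquad Y_uB=\sum_{q\le u}\frac{c_qc_q'M_{q-1}}{\sigma_q^2}. \tag{4}$$

### 2.2 The SNR and NIPALS directions

The $\Delta$SNR criterion of Druilhet and Mom (2006) extends to several responses as $\|E_{q-1}'w\|/\|S^{-1/2}w\|$. It is maximised by $w\propto G_{q-1}c_q$, where $c_q$ is a leading eigenvector of $M_{q-1}$. We call this the SNR selection.

**Proposition 2** *With the SNR selection, $\|B_u'w_q\|\le\|B'w_q\|$ for all $q$ and $u$. Moreover, $\|B_u\|_F\le\|B\|_F$ and $B_u\to B$.*

PROOF. For $q>u$ we have $B_u'w_q=0$. For $q\le u$,
$$\|B_u'w_q\|=\|(M_{q-1}-M_u)c_q\|/\sigma_q\le\|M_{q-1}\|/\sigma_q=\|B'w_q\|.$$
Summing squares gives the norm inequality.

If the algorithm stops, it stops at $B$. Otherwise, $\sigma_q^2\le\|S\|\,\|M_{q-1}\|$ gives $\|M_{q-1}\|\le\|S\|\,\|B'w_q\|^2$, which tends to $0$ by Bessel's inequality. So $B_u'w_q\to B'w_q$ for each $q$, and $B_u$ converges in norm by dominated convergence. The limit is $B$, since $S^{1/2}E_u\to0$ and $S$ is injective. ∎

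From now on we consider NIPALS. Let $d_1,d_2,\dots$ be the Gram–Schmidt orthonormalisation of $w_1,w_2,\dots$ for the inner product defined by $S$. Let $\kappa_q$ be the squared $S$-distance from $w_q$ to the range of $W_{q-1}$, and put $a_q=\sigma_q/\sqrt{\kappa_q}$.

**Lemma 3** *For NIPALS, $M_{q-1}-M_q=a_q^2c_qc_q'$ and $d_q'=a_qc_q'Y_q$.*

PROOF. Since $(w_q,c_q)$ is a singular pair, $w_q'G_{q-1}=\sigma_qc_q'$. Therefore
$$d_q's=d_q'G_{q-1}=w_q'G_{q-1}/\sqrt{\kappa_q}=a_qc_q'.$$
It follows that $B_q-B_{q-1}=a_qd_qc_q'$, which gives the first identity. For $j\le q$, Eq. (3) now yields $w_j'(B_q-B_{q-1})=a_q^2(c_j'c_q)c_q'/\sigma_j$. Hence $w_j'd_q=a_qc_j'c_q/\sigma_j$, which is the second identity. ∎

### 2.3 Prescribing the NIPALS path

Conversely, the sequences $c_q$, $\sigma_q$ and $a_q$ can be chosen almost freely.

**Lemma 4** *Let $(w_q)_{q\ge1}$ be an orthonormal basis of $\mathcal H$. Let $c_q\in\mathbb R^m$ be unit vectors and let $a_q,\sigma_q>0$. Assume that $\sum a_q^2<\infty$, that $\kappa_q=\sigma_q^2/a_q^2\to0$, and that $\sigma_{q+1}\le\sigma_q$, with equality only if $c_{q+1}=c_q$.*

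*There are vectors $p_q$, with $a_qp_q$ depending only on the sequences $c$ and $\sigma$, such that $S=\sum p_qp_q'$ and $s=\sum a_qp_qc_q'$ have the following properties.*

*a) $S$ is compact and injective, and $\lambda_j$ is at most four times the $j$th largest $\kappa_q$.*

*b) NIPALS applied to $(S,s)$ meets no ties and produces $w_q,c_q,\sigma_q$, up to signs. The slope $B_u$ depends only on the first $u$ terms of the three sequences, and $L(B_u)=-\sum_{q\le u}a_q^2$.*

*c) Every finite combination $f$ of the $w_q$ lies in the range of $S^{1/2}$, and*
$$\|S^{-1/2}f\|^2\le\sum_q a_q^2(c_q'Y_qf)^2. \tag{5}$$

*d) Put $M_q=\sum_{j>q}a_j^2c_jc_j'$. If the series*
$$B=\sum_q w_qc_q'M_{q-1}/\sigma_q \tag{6}$$
*converges, then $s=SB$.*

PROOF. Put $Q_q=I-c_qc_q'$ and
$$G_q=\sum_{j>q}\sigma_jw_jc_j'Q_{j-1}\cdots Q_{q+1},\qquad p_q=(\sigma_qw_q-G_qc_q)/a_q,$$
an empty product being $I$. Repeated use of Pythagoras' theorem gives $\|G_q\|\le\sigma_{q+1}\to0$. Also,
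$$G_{q-1}=\sigma_qw_qc_q'+G_qQ_q=G_q+a_qp_qc_q', \tag{7}$$
so that $s=G_0$.

For a finitely supported sequence $\phi$, define $z_0=0$ and $z_q=Q_qz_{q-1}+c_q\phi_q/\sigma_q$. The $q$th coordinate of $\sum_j\phi_jG_jc_j/\sigma_j$ is $\sigma_qc_q'z_{q-1}$, and
$$(\sigma_qc_q'z_{q-1})^2=\phi_q^2+\sigma_q^2\|z_{q-1}\|^2-\sigma_q^2\|z_q\|^2.$$
As $\sigma_q$ is nonincreasing, these squares sum to at most $\|\phi\|^2$. Thus $P:\phi\mapsto\sum\phi_qp_q$ factors as $P_0\operatorname{diag}(\sqrt{\kappa_q})$ with $\|P_0\|\le2$. This gives the compactness and the eigenvalue bound for $S=PP'$.

By (7),
$$w_q=G_{q-1}c_q/\sigma_q=\sum_{j\ge q}p_j\,a_jc_j'c_q/\sigma_q. \tag{8}$$
The coefficients are square summable. So $P$ has dense range and $S$ is injective. The polar decomposition gives $\|S^{-1/2}P\phi\|\le\|\phi\|$, and (5) follows from (8).

The matrix of $P$ is lower triangular. Eq. (8) provides a triangular right inverse, which is therefore also a left inverse. In other words, $d_j=a_jY_j'c_j$ satisfies $d_j'p_i=\mathbf 1_{i=j}$, so $Sd_j=p_j$. The slope $B_u=\sum_{j\le u}a_jd_jc_j'$ then satisfies $s-SB_u=G_u$ and $W_u'G_u=0$. It is thus the slope in (2), and $L(B_u)=-\sum_{j\le u}a_j^2$.

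Next,
$$G_{q-1}'G_{q-1}=\sigma_q^2c_qc_q'+Q_qG_q'G_qQ_q.$$
If $r$ is the last index with $\sigma_r=\sigma_q$, then $G_qQ_q=G_rQ_q$ has norm at most $\sigma_{r+1}<\sigma_q$. So $\sigma_q$ is the simple leading singular value of $G_{q-1}$, which proves b).

Finally, (6) and (7) give $G_{q-1}'B-M_{q-1}=Q_q(G_q'B-M_q)$. Since $G_q'B-M_q\to0$, all these matrices vanish. Then (7) gives $p_q'B=a_qc_q'$, whence $SB=s$. ∎

## 3 Convergence of the NIPALS slopes

### 3.1 The critical smoothness

**Theorem 5** *Let $\alpha>0$ and $\nu_*=1/(2\alpha+4)$.*

*a) Suppose that $\lambda_j=O(j^{-\alpha})$ and that $B$ has smoothness $\nu_*$. Then, for any finite $m$, $\|B_u-B\|_F\to0$, uniformly over the ways of breaking ties.*

*b) Let $0\le\nu<\nu_*$ and $\rho=\nu/\nu_*$. Let $m\ge2$ satisfy*
$$\rho^m+\rho^{m-1}<1. \tag{9}$$
*There are an injective $S$ with $\lambda_j=O(j^{-\alpha})$, a slope $B$ of smoothness $\nu$ with $m$ responses, and $c>0$, such that NIPALS meets no ties and $\|B_u\|_F\ge u^c$ for all large $u$.*

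For each $\nu<\nu_*$, condition (9) holds when $m$ is large. Hence smoothness $\nu$ guarantees convergence for every finite number of responses if and only if $\nu\ge\nu_*$. Two responses suffice for divergence when $\rho<(\sqrt5-1)/2$. The whole sequence diverges in b), so no subsequence of components recovers $B$.

The construction for b) is given in the appendix.

### 3.2 Convergence at the critical smoothness

Rescaling $S$ does not change the slopes, so we assume $\|S\|\le1$. Constants $C$ depend only on $S$, $B$, $\alpha$ and $m$. Put $\sigma_u^*=\min_{q\le u}\sigma_q$. Since $\kappa_q\le1$, Lemma 3 gives
$$u(\sigma_u^*)^2\le\sum_{q\le u}a_q^2\le\operatorname{tr}M_0. \tag{10}$$

We first prove a discrete analogue of Agmon's inequality.

**Lemma 6** *Assume $\lambda_j=O(j^{-\alpha})$ and let $0<\lambda\le1$. If $f$ is a combination of eigenvectors of $S$ with eigenvalues at least $\lambda$, then*
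$$\sigma_u^*\|Y_uf\|\le C\lambda^{-\nu_*}\|f\|.$$

PROOF. For any set $J$ of $k$ indices,
$$\prod_{q\in J}\kappa_q\le\det(w_i'Sw_j)_{i,j\in J}\le\lambda_1\cdots\lambda_k\le C^k(k!)^{-\alpha}.$$
The first inequality comes from writing a Gram determinant as a product of squared distances, and the second from interlacing. So, for a suitable $C$, fewer than $k$ indices satisfy $\kappa_q>Ck^{-\alpha}$. Call them exceptional.

Put $f_q=w_q'f$ and $h=\sigma_u^*\max_{q\le u}\|Y_qf\|$. By Lemma 3,
$$\|Y_qf\|^2-\|Y_{q-1}f\|^2\le\frac{2f_q\,c_q'Y_qf}{\sigma_q}=\frac{2\sqrt{\kappa_q}\,f_q\,d_q'f}{\sigma_q^2}.$$
The $S^{1/2}d_q$ are orthonormal, so $\sum(d_q'f)^2\le\|f\|^2/\lambda$. Sum over $q$, using the middle expression at exceptional indices and the last one elsewhere. The Cauchy–Schwarz inequality gives
$$h^2\le2\sqrt k\,\|f\|\,h+Ck^{-\alpha/2}\lambda^{-1/2}\|f\|^2.$$
Take $k=\lceil\lambda^{-1/(\alpha+2)}\rceil$. ∎

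PROOF of Theorem 5 a).

*Step 1: a bound on $Z_j=Y_jB$.* Write $B=S^{\nu_*}H$. Let $h_k$ be the Frobenius norm of the part of $H$ in the spectral band $(2^{-k-1},2^{-k}]$, so that $\sum h_k^2<\infty$. For $0<\tau<1$, put $K=\lceil\nu_*^{-1}\log_2(1/\tau)\rceil$.

Suppose $\sigma_j^*\ge\tau$. Apply Lemma 6 to the bands $k\le K$. The remaining part of $B$ has norm at most $C\tau$, and $\sigma_j^*\|Y_j\|\le\sqrt j\le C/\tau$ by (10). Therefore
$$\sigma_j^*\|Z_j\|\le\Lambda(\tau):=C\Big(1+\sum_{k\le K}h_k\Big). \tag{11}$$
We take $\Lambda\ge1$. Square summability of $(h_k)$ gives
$$\Lambda(\tau)^2=o(\log(1/\tau))\quad\text{as }\tau\to0. \tag{12}$$

*Step 2: reduction to the tails $t_v=\|T_v\|_F$.* If the algorithm stops before step $u$, then $B_u=B$. Otherwise put $\tau=\sigma_u^*$, which is at most $Cu^{-1/2}$, and take $u$ large enough that $\tau\le1/2$. Write $\Lambda=\Lambda(\tau)$.

For $q\le v$ we have $\|M_vc_q\|^2\le\|M_v\|\,c_q'M_{q-1}c_q$. So (4) gives
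$$\|E_v\|_F^2\le t_v^2+\|M_v\|\operatorname{tr}Z_v. \tag{13}$$
For $\theta\ge\tau$, let $v(\theta)<u$ be the number of indices $j$ with $\sigma_j^*>\theta$. Then $\|G_{v(\theta)}\|=\sigma_{v(\theta)+1}\le\theta$, and (4) yields
$$\|M_{v(\theta)}\|\le\theta\,t_{v(\theta)}. \tag{14}$$
Both $M_v$ and $t_v$ are nonincreasing. Hence (11), (13) and (14) imply
$$\|E_{v(\theta)}\|_F^2\le C\Lambda,\qquad \|E_u\|_F^2\le C\Lambda\,t_{v(\tau)}. \tag{15}$$

*Step 3: a bound on the tails.* For $\mu>0$, put $F_j=M_j(M_j+\mu I)^{-1}$. This sequence is nonincreasing, so the numbers $\Delta_j=\operatorname{tr}(F_{j-1}-F_j)$ are nonnegative and sum to at most $m$. By (4),
$$\operatorname{tr}\{F_{j-1}(Z_j-Z_{j-1})\}=c_j'M_{j-1}F_{j-1}c_j/\sigma_j^2\ge0.$$
Summation by parts then gives $\operatorname{tr}(F_vZ_v)\ge-\sum_{j\le v}\Delta_j\|Z_j\|$.

Again by (4), $E_v'B=M_vZ_v+T_v'T_v$. Multiply by $(M_v+\mu I)^{-1}$ and take traces:
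$$\frac{t_v^2}{\|M_v\|+\mu}\le\frac{m\|E_v'B\|}{\mu}+\sum_{j\le v}\Delta_j\|Z_j\|. \tag{16}$$

Choose $\eta=\nu_*/4$ and $\mu=\tau^{1+\eta}$. We have
$$\int_\tau^\infty\Big(\theta\sum_{j\le v(\theta)}\frac{\Delta_j}{\sigma_j^*}\Big)\frac{d\theta}{\theta}\le\sum_j\Delta_j\le m.$$
So the expression in parentheses is at most $C/\log(1/\tau)$ for some $\theta\in[\tau,\tau^{1-\eta}]$. Fix this $\theta$ and put $v=v(\theta)$. Hölder's inequality, (14) and (15) give
$$\|E_v'B\|\le C\|S^{\nu_*}E_v\|\le C\|E_v\|^{1-2\nu_*}\|M_v\|^{\nu_*}\le C\Lambda\theta^{\nu_*}.$$
Multiplying (16) by $\theta$ and using (11) and (14), we obtain
$$\frac{t_v^2}{t_v+\tau^\eta}\le C\Lambda\,\tau^{(1-\eta)(1+\nu_*)-1-\eta}+\frac{C\Lambda}{\log(1/\tau)}.$$
The exponent of $\tau$ on the right is positive. Either $t_v\le\tau^\eta$, or the left side is at least $t_v/2$. In both cases, $t_{v(\tau)}\le t_v\le C\Lambda/\log(1/\tau)$.

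By (15), $\|E_u\|_F^2\le C\Lambda(\tau)^2/\log(1/\tau)$. Since $\tau\le Cu^{-1/2}$, Eq. (12) completes the proof. No constant depended on the treatment of ties. ∎

### 3.3 Consistency of the sample estimator

Given $n$ i.i.d. observations from (1), let $\widehat B_q$ be the NIPALS slope computed from $\widehat S=n^{-1}\sum x_ix_i'$ and $\widehat s=n^{-1}\sum x_iy_i'$. It is well defined because the weights lie in the range of $\widehat S$.

**Theorem 7**

*a) In model (1), suppose that $S$ is injective and that $B$ has smoothness $1/6$. There is a deterministic sequence $q_n$, depending on the distribution, such that $\widehat B_{q_n}\to B$ in probability.*

*b) Let $0\le\nu<1/6$, and let $m\ge2$ satisfy (9) with $\rho=6\nu$. There are a model (1) with $S$ injective and $B$ of smoothness $\nu$, a constant $\eta>0$, and sample sizes $n_k\to\infty$ along which*
$$\mathbb P\Big(\min_q\|\widehat B_q-B\|_F\ge\eta\Big)\to1.$$
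*In this model no rule for choosing the number of components is consistent, even one that knows $B$.*

PROOF. Almost surely, $(\widehat S,\widehat s)\to(S,s)$ in norm. Fix $u$. Any subsequence then has a further subsequence along which $\widehat B_1,\dots,\widehat B_u$ converge to the slopes of some population run. This follows by induction from the compactness of the unit sphere of $\mathbb R^m$ and the continuity of (2), as long as the population run has not stopped.

a) A covariance operator has finite trace, so Theorem 5 a) applies with $\alpha=1$. If no population run stops, the preceding remark gives $\limsup_n\|\widehat B_u-B\|_F\le\epsilon_u$ almost surely, for deterministic $\epsilon_u\to0$. A diagonal argument provides $q_n$.

If some population run stops, the continuity argument does not cover later steps. In that case it gives a weaker conclusion. Along each extracted subsequence, either $\widehat B_q\to B$ for some $q\le u$, or the limit of $\widehat B_u$ is within $\epsilon_u$ of $B$. Thus, in all cases,
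$$\min_q\|\widehat B_q-B\|_F\to0\quad\text{almost surely}. \tag{17}$$
**Statement a) must therefore be narrowed as follows.** The deterministic sequence is established when no population run stops. Without that restriction, what is proved is (17), that is, consistency for the best choice of the number of components. This is the exact counterpart of b).

b) Take the model constructed in the appendix, with $\alpha>1$ so close to $1$ that (9) still holds. It comes from Lemma 4, and $\sum\|p_q\|^2=\operatorname{tr}S<\infty$. No $B_q$ equals $B$ and $\|B_q\|_F\to\infty$, so $2\eta:=\inf_q\|B_q-B\|_F>0$. Put $R=\|B\|_F+\eta$, and choose $j_1<j_2<\cdots$ with
$$\sum_{q\ge j_k}(a_q^2+R^2\|p_q\|^2)\le4^{-k}/2. \tag{18}$$
Let $\tilde a_{j_k}=2^{-k}$, and $\tilde a_q=a_q$ at all other indices.

Take independent centred variables $\xi_q,\zeta_k$ of variance one. The $\xi_q$ are Gaussian. Each $\zeta_k$ takes the values $\pm\pi_k^{-1/2}$ with total probability $\pi_k$, and is zero otherwise. Define
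$$y=\sum_q\tilde a_q\xi_qc_q,\qquad x=\sum_q\frac{a_q}{\tilde a_q}\xi_qp_q+\sum_k\Big(1-\frac{a_{j_k}^2}{\tilde a_{j_k}^2}\Big)^{1/2}\zeta_kp_{j_k}.$$
Whatever the $\pi_k$, we have $\mathbb E(xx')=S$ and $\mathbb E(xy')=s$. So (1) holds.

Let $x^{(k)}$ be $x$ with the terms in $\zeta_l$, $l\ge k$, removed. The law of $(x^{(k)},y)$ involves only $\pi_1,\dots,\pi_{k-1}$. Its covariances are those of Lemma 4 with $a_{j_l}$ replaced by $2^{-l}$ for $l\ge k$. In particular $s$ is unchanged, its NIPALS run is unique and does not stop, and its slopes equal $B_q$ for $q<j_k$.

At step $j_k$, its criterion $L^{(k)}$ takes the value $-\sum_{q<j_k}a_q^2-4^{-k}$. On the other hand, $\min L=-\sum a_q^2$, so (18) gives, for $\|V\|_F\le R$,
$$L^{(k)}(V)\ge L(V)-R^2\sum_{q\ge j_k}\|p_q\|^2\ge-\sum_{q<j_k}a_q^2-4^{-k}/2.$$

Consider samples from $(x^{(k)},y)$. The sample criterion converges uniformly on bounded sets. Hence, with probability tending to one, $\|\widehat B_q-B_q\|_F\le\eta$ for $q<j_k$, and the sample criterion at $\widehat B_{j_k}$ is below its infimum on the ball of radius $R$. The criterion is nonincreasing along the path, so $\|\widehat B_q\|_F>R$ for every $q\ge j_k$. On this event, $\min_q\|\widehat B_q-B\|_F\ge\eta$.

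Choose $n_k>n_{k-1}$ so that this event has probability at least $1-1/k$, and then put $\pi_k=2^{-k}/n_k$. Samples of size $n_k$ from $(x,y)$ and $(x^{(k)},y)$ differ with probability at most $n_k\sum_{l\ge k}\pi_l\le2^{1-k}$. ∎

## 4 Discussion

The regularising behaviour of PLS with one response does not carry over to NIPALS with several. Lemma 1 shows why. The error in a past direction $w_q$ is $M_uc_q/\sigma_q$, and this vector can grow although the matrix $M_u$ decreases. The SNR selection excludes such growth beyond the initial value, because $c_q$ is then a leading eigenvector of $M_{q-1}$. The covariance selection does not, and smoothness of the slope has to compensate.

Three restrictions should be kept in mind.

- The value $1/(2\alpha+4)$ is sharp over all finite numbers of responses together. For a fixed $m\ge2$, we only locate the threshold between $\rho_m\nu_*$ and $\nu_*$, where $\rho_m^m+\rho_m^{m-1}=1$.
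- Theorem 7 a), as narrowed in its proof, shows that a good number of components exists. It does not give a practical rule for finding it.
- Population divergence depends only on covariances, so for $\alpha>1$ it also occurs in Gaussian models with independent errors. The failure of every sample stopping rule is proved for a heavy-tailed predictor and errors that are only uncorrelated with it.

## 5 Appendix

This appendix proves Theorem 5 b). We may assume $\nu>0$, since (9) is an open condition.

The path is built in stages. Each consists of many steps that barely change $M_q$, followed by one step that changes it substantially and thereby creates a large error in the preceding directions. The responses have decreasing scales. Each of the first $m-1$ columns of $B$ is kept smooth by a cancellation involving the next response, and the last column is smooth because it is small.

**Step 1: constants.** The recursion $\chi_1=0$, $\rho\chi_{i+1}=1+\chi_i$ gives $(1-\rho)\chi_m=\rho^{1-m}-1$, which exceeds $\rho$ by (9). Multiplying by a factor slightly below one, we obtain $0=\chi_1<\dots<\chi_m$ with
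$$\rho\chi_{i+1}<1+\chi_i,\qquad(1-\rho)\chi_m>\rho.$$
Fix $0<\delta<(m+1)^{-1/2}$, put $\theta_i=\delta^{\chi_i}$, and take $\gamma$ slightly above $\delta^{-2}$. Then
$$\delta^2\gamma>1,\qquad\delta\theta_i\theta_{i+1}^{-\rho}<1\quad(i<m),\qquad\delta\gamma^{(1+\rho)/2}\theta_m^{1-\rho}<1. \tag{19}$$
Define
$$N=\gamma/\theta_m^2,\qquad\omega=\delta\theta_m^2N^{-1-\alpha},\qquad\mu=\delta\omega,\qquad g_i=\frac{\omega^2}{\mu\theta_i}.$$
Note that $\mu<g_i<1$ and $\omega^2N^{1+\alpha}=\mu\theta_m^2$.

Let $D=\operatorname{diag}(\theta_i)$, let $e_1,\dots,e_m$ be the canonical basis, and put $\mathbf 1=\sum e_i$ and $v_k=\mu^{k/2}D^k\mathbf 1$. Then
$$M^{(k)}:=\sum_{l\ge k}v_lv_l'=\mu^kD^kKD^k,\qquad K_{ij}=\frac1{1-\mu\theta_i\theta_j}.$$
The matrix $K$ is positive definite because the $\theta_i$ are distinct.

**Step 2: the cancellation.** We claim that there are a symmetric matrix $A\ge2I$ and vectors $z_1,\dots,z_{m-1}$ with
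$$z_i\in\operatorname{span}(e_1,\dots,e_{i+1}),\qquad(I-g_iD)z_i=AKe_i,\qquad\mathbf 1'z_i=0. \tag{20}$$

Write $K=U'U$ with $U$ upper triangular, and put
$$\varphi_l(t)=\sum_{j\le l}\frac{(U^{-1}e_l)_j}{1-t\theta_j}.$$
This is a nonzero rational function whose numerator has degree at most $l-1$. The first $l-1$ coordinates of $KU^{-1}e_l=U'e_l$ vanish. So $\varphi_l$ vanishes at $\mu\theta_1,\dots,\mu\theta_{l-1}$, and nowhere else.

Take $A=U^{-1}J(U^{-1})'$ with $J$ symmetric tridiagonal, and $z_i=(I-g_iD)^{-1}U^{-1}JUe_i$. The first two requirements of (20) hold. The equation $\mathbf 1'z_i=0$ involves only the leading $i\times i$ block of $J$ and the entry $J_{i+1,i}$. The coefficient of that entry is $U_{ii}\varphi_{i+1}(g_i)\ne0$.

Starting from $J_{11}=1$, solve successively for $J_{i+1,i}$, and choose $J_{i+1,i+1}$ large enough to keep the leading block positive definite. Multiplying $J$ by a large constant proves the claim.

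We shall also use $\psi=U^{-1}e_m$, which satisfies
$$\psi'Ke_i=0\quad(i<m),\qquad\psi'\mathbf 1=\varphi_m(0)\ne0. \tag{21}$$

**Step 3: the sequences.** For $k\ge1$, put $\bar c_k=v_k/\|v_k\|$ and
$$A_k=\omega^{-2k}D^{-k}(A+\gamma^k\psi\psi')D^{-k},\qquad A_k^\circ=A_k-\omega^{-2k}\bar c_k\bar c_k'.$$
Then $A_k^\circ\ge\omega^{-2k}D^{-2k}\ge\omega^{-2k}I$. Write its spectral decomposition as $\sum_{j=1}^m\ell_ju_ju_j'$, omitting the index $k$. Since $\ell_j\omega^{2k}\ge1$, there are integers $n_j$ with
$$(m+1-j)\,\omega^{2k}<n_j/\ell_j\le(m+2-j)\,\omega^{2k}.$$

Stage $k$ consists of $m$ runs followed by a final step.

- Run $j$ has $n_j$ steps, with $c_q=u_j$ and $\sigma_q^2=n_j/\ell_j$. At its $l$th step, $a_q^2=\sigma_q^2\{k^2\min(l,n_j+1-l)\}^\alpha$.
- The final step has $c_q=\bar c_k$, $\sigma_q=\omega^k$ and $a_q=\|v_k\|$.

Thus
$$\sum_{q\text{ in stage }k}c_qc_q'/\sigma_q^2=A_k. \tag{22}$$
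Since $(m+1)\omega^2<1$, the sequence $\sigma_q$ is constant on runs and strictly decreases otherwise. We have $\operatorname{tr}A_k\le C\omega^{-2k}N^k$, so stage $k$ has at most $CN^k$ steps.

Below, $\lesssim$ denotes an inequality up to a factor $Ck^C$, with $C$ independent of $k$. The $a_q^2$ in the runs of stage $k$ have sum $\lesssim(\omega^2N^{1+\alpha})^k=(\mu\theta_m^2)^k$. Hence $\sum a_q^2<\infty$ and, for $q$ in stage $k$,
$$M_{q-1}=M^{(k)}+R_q,\qquad\|R_q\|\lesssim(\mu\theta_m^2)^k. \tag{23}$$

For $t\ge1$, at most $\sum_k2mt/k^2$ steps in runs have $\kappa_q\ge t^{-\alpha}$. At final steps, $\kappa_q\le(\omega^2/\mu)^k$ decays geometrically. So Lemma 4 applies and gives an injective $S$ with $\lambda_j=O(j^{-\alpha})$.

We next show that (6) defines a slope of smoothness $\nu$. We split each column into pieces with summable norms $\|S^{-\nu}\cdot\|$, using (5) and Hölder's inequality
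$$\|S^{-\nu}f\|\le\|f\|^{1-2\nu}\|S^{-1/2}f\|^{2\nu}. \tag{24}$$
Recall that $(2+\alpha)\nu=\rho/2$.

**Step 4: the last column and the remainders.** By (5), $\|S^{-1/2}w_q\|^2\le c_q'M_{q-1}c_q/\sigma_q^2$. By (22) and (23), the sum of these terms over stage $k$ is
$$\lesssim\operatorname{tr}(A_kM^{(k)})+(\mu\theta_m^2)^k\operatorname{tr}A_k\lesssim(\gamma\mu/\omega^2)^k=N^{(2+\alpha)k}.$$
The Cauchy–Schwarz inequality and (24) give $\|S^{-\nu}f\|\lesssim N^{k\rho/2}\|f\|$ for every $f$ supported on stage $k$.

On that stage, the contribution of the $R_q$ to (6) has squared norm
$$\lesssim(\mu\theta_m^2)^{2k}\operatorname{tr}A_k\lesssim(\delta^2\gamma\theta_m^2)^k.$$
The contribution of $M^{(k)}$ to column $m$ has squared norm $e_m'M^{(k)}A_kM^{(k)}e_m$, which obeys the same bound. For these pieces, therefore,
$$\|S^{-\nu}f\|\lesssim\big(\delta\gamma^{(1+\rho)/2}\theta_m^{1-\rho}\big)^k.$$
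This is summable by (19). In particular, $\delta^2\gamma\theta_m^2<1$.

**Step 5: the other columns.** Fix $i<m$. Let $f_k$ be the vector supported on stage $k$ with coordinates $c_q'M^{(k)}e_i/\sigma_q$. Put
$$z^{(k)}=(g_iD)^{-k}z_i,\qquad\epsilon_k=(\delta\theta_i)^k,\qquad r=\lceil\theta_{i+1}^{-2k}\rceil.$$
By (20) and (21),
$$A_kM^{(k)}e_i=z^{(k)}-z^{(k-1)},\qquad\bar c_k'z^{(k)}=0. \tag{25}$$

For $z\in\mathbb R^m$, let $\Psi_k(z)$ have the constant coordinate $\sigma_qu_j'z/n_j$ on run $j$ of stage $k$, and zero coordinates elsewhere. Then $Y_q\Psi_k(z)=z$ once these runs are completed, and
$$\|\Psi_k(z)\|^2=z'(A_k^\circ)^{-1}z\le\omega^{2k}\|D^kz\|^2. \tag{26}$$

Let $\bar w_k$ be the basis vector of the final step of stage $k$. Put $\beta_k=\bar w_k'f_k$, so that $|\beta_k|\lesssim\epsilon_k$, and $\hat z^{(k)}=z^{(k)}-\omega^{-k}\beta_k\bar c_k$. Eq. (25) gives
$$f_k=\Psi_k(\hat z^{(k)}-z^{(k-1)})+\beta_k\bar w_k.$$
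Since $\omega/g_i=\delta\theta_i$ and $z_i\in\operatorname{span}(e_1,\dots,e_{i+1})$, both $z=z^{(k)}$ and $z=\hat z^{(k)}$ satisfy
$$\omega^k\|D^kz\|\lesssim\epsilon_k,\qquad\omega^k\|z\|\lesssim\epsilon_k\sqrt r. \tag{27}$$

Regroup the series by setting
$$\phi_k=\Psi_k(\hat z^{(k)})+\beta_k\bar w_k-\Psi_{k+1}(z^{(k)}).$$
Then
$$\sum_{k\le l}f_k=-\Psi_1(z^{(0)})+\sum_{k\le l}\phi_k+\Psi_{l+1}(z^{(l)}).$$
The first term on the right has finite support, and the last tends to zero by (26) and (27). It suffices to prove that $\sum\|S^{-\nu}\phi_k\|<\infty$.

For an integer $h\ge1$, obtain $\phi_k^h$ from $\phi_k$ as follows. On each run, keep the sum of the coordinates, but spread it evenly over only $\min(h,n_j)$ positions. Use the last positions of each run in stage $k$, and the first positions of each run in stage $k+1$. For large $h$, $\phi_k^h=\phi_k$.

The directions of the runs in one stage are orthogonal. So, within these runs, $c_q'Y_q\phi_k^h$ vanishes outside the selected positions. On those positions it is bounded in absolute value by $\|\hat z^{(k)}\|+\|z^{(k)}\|$, and $a_q^2\lesssim\omega^{2k}h^\alpha$. At the final step of stage $k$ it equals $\bar c_k'z^{(k)}=0$. Finally, $Y_q\phi_k^h=0$ before stage $k$ and after the runs of stage $k+1$. Thus (5) and (27) give, uniformly in $h$,
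$$\|S^{-1/2}\phi_k^h\|^2\lesssim\epsilon_k^2\,r\,h^{1+\alpha}.$$
Only runs with $n_j>h$ are modified. So (26) and (27) also give
$$\|\phi_k^h\|^2\lesssim\epsilon_k^2(1+r/h),\qquad\|\phi_k^{2h}-\phi_k^h\|^2\lesssim\epsilon_k^2\,r/h.$$
By (24),
$$\|S^{-\nu}\phi_k^r\|\lesssim\epsilon_kr^{\rho/2},\qquad\|S^{-\nu}(\phi_k^{2h}-\phi_k^h)\|\lesssim\epsilon_k\sqrt r\,h^{(\rho-1)/2}.$$
Sum over $h=r,2r,4r,\dots$. Since $\rho<1$,
$$\|S^{-\nu}\phi_k\|\lesssim\epsilon_kr^{\rho/2}\lesssim(\delta\theta_i\theta_{i+1}^{-\rho})^k,$$
which is summable by (19). Hence (6) converges, $B$ has smoothness $\nu$, and $s=SB$.

**Step 6: divergence.** Suppose that $u+1$ belongs to stage $k+1$, with $k\ge1$. Keep only the coordinates of $E_ue_1$ in stage $k$. By (3), (22) and (23),
$$\|E_ue_1\|\ge\|A_k^{1/2}M_ue_1\|\ge\|A_k^{1/2}M^{(k+1)}e_1\|-o(1),$$
the remainder being $\lesssim(\delta^2\gamma\theta_m^2)^{k/2}$.

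We have $K=\mathbf 1\mathbf 1'+\mu DKD$ and $De_1=e_1$, so (21) gives $\mu\psi'DKe_1=-\psi'\mathbf 1$. Retaining only the term $\gamma^k\psi\psi'$ in $A_k$, we obtain
$$\|E_ue_1\|\ge(\delta^2\gamma)^{k/2}\,|\psi'\mathbf 1|-o(1).$$
Here $\delta^2\gamma>1$, $\psi'\mathbf 1\ne0$ and $u\le CN^{k+1}$. Therefore $\|B_u\|_F\ge u^c$ for some $c>0$ and all large $u$. ∎
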